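# Superexponentially Many Rank Changes in the Trust-Region Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often the solution of the trust-region covariance model of Sun and Zhang can change its rank as the trust region grows. For matrices of order $n$, the worst case over all data is $\Theta(n)$ without linear constraints, $n^{\Theta(n)}$ for correlation matrices, and $2^{\Theta(n^2)}$ under arbitrary linear equality constraints. The polyhedral analogue allows fewer than $2^n$ changes. Our superexponential example for correlation matrices uses data with large entries. For data arbitrarily close to a correlation matrix we obtain $2^{\Omega(n)}$ changes.

**Key Words:** Nearest correlation matrix, Parametric optimization, Quadratic semidefinite optimization

## 1. Introduction

We work in the space $\mathbb S^n$ of real symmetric matrices with the Frobenius norm. The projection onto a closed convex set $K$ is written $P_K$, the projection of $Z$ onto the semidefinite cone is $Z_+$, and $\mathcal E_n$ is the set of correlation matrices. Given a short-term estimate $C$ and a long-term estimate $C'$ of a covariance matrix, Sun and Zhang [14, Problem (5.2)] proposed to solve

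$$\min\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad \tfrac12\|X-C'\|^2\le\varepsilon,\quad X\in K, \tag{1.1}$$

where

$$K=\{X\succeq0:\ \langle A_i,X\rangle=b_i\ (i\le m_0),\ \ \langle A_i,X\rangle\ge b_i\ (m_0<i\le m)\}\ne\emptyset .$$

For $K=\mathcal E_n$ this extends the nearest correlation matrix problem of Higham [7].

Problem (1.1) has a unique solution $X(\varepsilon)$ whenever it is feasible. The size $\varepsilon$ has to be tuned, and the experiments in [14] run through a range of its values. The rank of $X(\varepsilon)$ is the number of factors in the estimate. It is also the number of positive eigenpairs in the projection step of the alternating direction method of [14] at its limit. How many times can this rank change as $\varepsilon$ increases?

Let $N$ be the supremum of all $q$ for which there are feasible $\varepsilon_0<\dots<\varepsilon_q$ with $\operatorname{rank}X(\varepsilon_{i-1})\ne\operatorname{rank}X(\varepsilon_i)$ for every $i$. For $\rho<\rho'$, we say that the rank *swings $q$ times between $\rho$ and $\rho'$* if there are $q$ intervals with disjoint interiors, each containing a point of rank at most $\rho$ and a point of rank at least $\rho'$. This implies $N\ge q$.

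In [11], Murty showed that a parametric linear program can have exponentially many breakpoints. Gärtner, Jaggi, and Maria [5] and Mairal and Yu [9] proved the same for support vector machines and for the Lasso. These examples are polyhedral. However, the projection of a line onto $\{x\in\mathbb R^n_+:Ax=b\}$ has each support on a single interval, so its support changes fewer than $2^n$ times.

For parametric linear semidefinite programs, Hauenstein et al. [6] and Bellon et al. [1] proved, under regularity assumptions, that the exceptional parameter values are finite in number. The algebraic degree of Nie, Ranestad, and Sturmfels [12] can be $2^{\Theta(n^2)}$, as shown by Fawzi and Safey El Din [4]. That degree counts complex critical points, and therefore gives no lower bound for a real optimal path. We know of no earlier superexponential lower bound for such a path.

We prove the following bounds on the largest value of $N$ over all data, for large $n$.

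| Linear constraints | Lower bound | Upper bound |
|---|---|---|
| none | $n$ | $2n$ |
| unit diagonal | $n^{(1/8-o(1))n}$ | $n^{(3+o(1))n}$ |
| arbitrary equalities | $2^{\lfloor n/6\rfloor^2-1}$ | $2^{O(n^2)}$ |

The orders $n^{\Omega(n)}$ and $2^{\Omega(n^2)}$ persist if we count only swings between $\theta n$ and $(1-\theta)n$, for any fixed $\theta\in(0,1/2)$.

Section 2 reduces the question to the projection of a segment, and Section 3 proves the upper bounds. Sections 4 and 5 construct the examples for equality constraints and for correlation matrices, respectively. Section 6 records what remains open.

## 2. The Solution Path

**Lemma 2.1.** *Let $C_t=(1-t)C'+tC$ and $X_t=P_K(C_t)$ for $t\in[0,1]$. Then $\varepsilon(t)=\frac12\|X_t-C'\|^2$ is continuous and nondecreasing, and $X(\varepsilon(t))=X_t$. Moreover, (1.1) is infeasible for $\varepsilon<\varepsilon(0)$, and $X(\varepsilon)=X_1$ for $\varepsilon\ge\varepsilon(1)$.*

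**Proof.** Put $f=\frac12\|\cdot-C\|^2$ and $g=\frac12\|\cdot-C'\|^2$. Then $X_t$ is the unique minimizer of $tf+(1-t)g$ on $K$, and it is continuous in $t$. For $s<t$, compare $X_s$ and $X_t$ in both problems. Adding $t$ times the first inequality to $s$ times the second gives $(t-s)(g(X_t)-g(X_s))\ge0$.

Neither $f$ nor $g$ is larger at $X(\varepsilon(t))$ than at $X_t$, so the two matrices coincide. The last assertions follow from $X_0=P_K(C')$ and $X_1=P_K(C)$. □

We may therefore count changes and swings along $P_K(C_t)$, where $C_t$ is any affine family on a compact interval. If $K=\mathcal E_n$, the diagonal of $C_t$ has no effect on the projection. In that case the data can be given a unit diagonal, or alternatively be made positive definite.

**Lemma 2.2.** *Let $\widetilde K\subset\mathbb S^n$ be closed and convex.*

*(a) Suppose that $\langle S,X\rangle\ge0$ on $\widetilde K$ and that $F=\{X\in\widetilde K:\langle S,X\rangle=0\}$ is nonempty. If $f$ is a strongly convex quadratic, the minimizer of $f+\mu\langle S,\cdot\rangle$ on $\widetilde K$ tends to the minimizer of $f$ on $F$ as $\mu\to\infty$. In particular, $P_{\widetilde K}(C-\mu S)\to P_F(C)$.*

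*(b) Let $\xi$ be a linear functional with $K=\widetilde K\cap\{\xi\ge0\}$ nonempty. Then $\xi(P_K(C))>0$ if and only if $\xi(P_{\widetilde K}(C))>0$.*

**Proof.** (a) The minimizers satisfy $f(X_\mu)+\mu\langle S,X_\mu\rangle\le\min_F f$. Hence they are bounded, and every cluster point lies in $F$ and minimizes $f$ there.

(b) If $\xi(P_{\widetilde K}(C))>0$, this projection belongs to $K$. If $\xi(P_K(C))>0$, then $P_K(C)$ is a local, hence global, minimizer of the distance on $\widetilde K$. In either case the two projections coincide. □

## 3. Upper Bounds

**Lemma 3.1.** (Milnor [10]) *A subset of $\mathbb R^k$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components.*

We apply this lemma to two descriptions of the path. The second writes $Z_+$ as a polynomial in $Z$, which avoids having $n^2$ unknowns.

**Theorem 3.2.** *For all data,*

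$$N\le\min\{\,4n\,6^m\,3^{n^2},\ (8n)^{2n+m+2}\,\}.$$

*If $m=0$, then $N\le2n$, and $N=n$ for some data.*

**Proof.** All matrices in $K$ have their range in that of a matrix of maximal rank in $K$. Restricting to this subspace, we may assume that $K$ contains a positive definite matrix. Then $X=P_K(C_t)$ if and only if $X\in K$ and

$$X=Z_+,\qquad Z=C_t+\sum_i y_iA_i,$$

where the multipliers of the inequalities are nonnegative and complementary.

Introduce unknowns $\eta_1,\dots,\eta_m$. For an equality constraint put $y_i=\eta_i$ and impose $\langle A_i,X\rangle=b_i$. For an inequality choose one of the alternatives

$$y_i=\eta_i^2,\ \ \langle A_i,X\rangle=b_i\qquad\text{or}\qquad y_i=0,\ \ \langle A_i,X\rangle=b_i+\eta_i^2 .$$

There are at most $2^m$ choices. For $0\le r<n$, we complete these equations in either of two ways.

(i) Use unknowns $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{n\times(n-r)}$. Put $X=UU^T$ and impose $Z=UU^T-VV^T$ and $U^TV=0$. Including $t$, there are $n^2+m+1$ unknowns, and the degree is $2$.

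(ii) Use unknowns $\zeta_1,\dots,\zeta_n$ and the coefficients of a polynomial $\pi$ of degree less than $n$. Put $X=\pi(Z)$, and put $\lambda_j=\zeta_j^2$ for $j\le r$ and $\lambda_j=-\zeta_j^2$ for $j>r$. Impose

$$\det(xI-Z)\equiv\prod_j(x-\lambda_j),\qquad \pi(\lambda_j)=\lambda_j\ \ (j\le r),\qquad \pi(\lambda_j)=0\ \ (j>r).$$

There are $2n+m+1$ unknowns, and the degree is at most $2n$.

In both cases, a real solution gives $X=P_K(C_t)$ with rank at most $r$. Conversely, if $P_K(C_t)$ has rank exactly $r$, there is a solution for some choice of alternatives.

By Lemma 3.1, the values of $t$ solving a given system form at most $B$ intervals, where $B=2\cdot3^{n^2+m}$ in (i) and $B=2n(4n-1)^{2n+m}$ in (ii). This makes at most $n2^mB$ intervals in all. If two parameter values have different ranks, one of these intervals contains the value of lower rank and not the other. An increasing sequence enters and leaves each interval at most once, so $N\le2n2^mB$. Both bounds follow.

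If $m=0$, then $X_t=(C_t)_+$. The rank of $C_t$ is below its maximum only at zeros of a nonzero minor, hence at no more than $n$ points. The inertia is constant between these points, so $N\le2n$. The family $\operatorname{Diag}(t-1,\dots,t-n)$, $0\le t\le n+1$, gives $N=n$. □

For $\mathcal E_n$ we have $m=n$. For equality constraints we may assume $m\le n(n+1)/2$. This gives the upper bounds in the table.

## 4. The Case of Equality Constraints

We place about $s^2$ successive squarings in a matrix inequality of order $4s-1$. The arrangement is inspired by Strassen's approximation of many independent products by one matrix product [13]. Here the products are ordered so that the unwanted terms become negligible.

Let $s\ge2$ and $L=s^2$. Label the pairs $(i,j)\in\{1,\dots,s\}^2$ by $l=1,\dots,L$ in nondecreasing order of $i-j$, and write $u_l=u_{ij}$ accordingly. Let $G(u)$ be the $(2s-1)\times2s$ matrix with columns $g_1,\dots,g_s,g_1',\dots,g_s'$, where

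$$g_i=\sum_j u_{ij}e_{i+j-1},\qquad g_j'=\sum_i u_{ij}e_{i+j-1}.$$

For $Y\in\mathbb S^{2s}$ put $Y_{[l]}=Y_{i,s+j}$, where $l$ labels $(i,j)$. Then

$$q_l(u):=(G(u)^TG(u))_{[l]}=u_l^2+\sum_{h\ne0}u_{i,j+h}\,u_{i+h,j}, \tag{4.1}$$

with out-of-range terms omitted. Each product in the sum has a factor whose label exceeds $l$. It is the second factor if $h>0$ and the first if $h<0$.

For $k\ge1$ and $c\in\mathbb R^{L-1}$, let $\widetilde K_c$ consist of the matrices

$$X=\begin{pmatrix}I&G(u)\\G(u)^T&Y\end{pmatrix}\oplus u_LI_k$$

whose first block is positive semidefinite and which satisfy $u_{l+1}=Y_{[l]}-c_l$ for $l<L$. This set is closed and convex. With $R=Y-G(u)^TG(u)$, its conditions read

$$R\succeq0,\qquad u_{l+1}=q_l(u)+R_{[l]}-c_l\quad(l<L). \tag{4.2}$$

Choose an affine family $C_t$ with $\langle C_t,X\rangle=tu_1-\operatorname{tr}Y$. The next result is a local exactness property of the kind studied in [2].

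**Proposition 4.1.** *For $(u_1,c)$ near zero, system (4.2) with $R=0$ has a unique solution $u$ near zero. The corresponding matrix equals $P_{\widetilde K_c}(C_t)$ for some $t=t(u_1,c)$ that is strictly increasing in $u_1$.*

**Proof.** At the origin, the Jacobian of the equations in (4.2) with respect to $u_2,\dots,u_L$ is the identity. Near the origin they therefore define $u$ as an analytic function of $(u_1,R,c)$. Up to a term depending only on $t$, we have $\frac12\|X-C_t\|^2=f(u_1,R,c)-tu_1$, where

$$f=2\|u\|^2+\tfrac k2u_L^2+\tfrac12\|Y\|^2+\operatorname{tr}Y .$$

Since $\operatorname{tr}Y=2\|u\|^2+\operatorname{tr}R$, at the origin $\nabla_Rf=I$ and $\partial^2f/\partial u_1^2=8$. Take a product of balls around the origin on which both remain positive definite.

For small $(\bar u_1,c)$ put $t=\partial f/\partial u_1(\bar u_1,0,c)$, which increases strictly with $\bar u_1$. For $R\succeq0$ in this neighborhood,

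$$f(u_1,R,c)-tu_1\ \ge\ f(u_1,0,c)-tu_1\ \ge\ f(\bar u_1,0,c)-t\bar u_1 .$$

Thus $(\bar u_1,0)$ gives a local minimizer of a convex problem, and so it gives the projection. □

**Theorem 4.2.** *Let $s\ge2$ and $n\ge6s$. There is an instance of (1.1) whose linear constraints are equalities, whose set $K$ contains a positive definite matrix, and whose rank swings $2^{s^2-1}$ times between $4s-1$ and $n-2s$.*

**Proof.** Take $k=n-4s+1$. Put $c_l=2\delta^{2^l}$ and $u_l=\delta^{2^{l-1}}v_l$. By (4.1) and the observation after it, system (4.2) with $R=0$ becomes

$$v_{l+1}=v_l^2-2+\delta\,p_l(\delta,v)\quad(l<L), \tag{4.3}$$

where the $p_l$ are polynomials. For $\delta=0$ and $v_1=2\cos\vartheta$, the solution is $v_l=2\cos(2^{l-1}\vartheta)$. At $\vartheta=h\pi/2^{L-1}$, $0\le h\le2^{L-1}$, it has $v_L=2(-1)^h$.

At $\delta=0$, the Jacobian of (4.3) in $v_2,\dots,v_L$ is triangular with unit diagonal. These finitely many solutions therefore persist for small $\delta>0$, with the same $v_1$ and the same sign of $v_L$. The corresponding $u$ and $c$ tend to zero with $\delta$. By Proposition 4.1, the entry $u_L$ of $P_{\widetilde K_c}(C_t)$ alternates in sign along a monotone sequence of $2^{L-1}+1$ values of $t$.

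Let $K=\widetilde K_c\cap\{u_L\ge0\}$. It is the intersection of the semidefinite cone with an affine subspace. It contains a positive definite matrix, because we may take $u_L>0$ and make the diagonal of $Y$ large.

By Lemma 2.2(b), the entry $u_L$ of $P_K(C_t)$ is alternately positive and zero. In the first case the rank is at least $2s-1+k=n-2s$. In the second it is at most $4s-1$. □

**Remark 4.3.** The construction also yields many vertices, that is, points with a pointed tangent cone. Impose $u_L=0$ and delete the last block. At $\delta=0$, system (4.3) has $2^{L-1}$ nondegenerate solutions, given by the simple zeros of a Chebyshev polynomial, and they persist for small $\delta>0$. Near each of them, $R$ is a system of local coordinates on the affine subspace, and the set is given by $R\succeq0$. We obtain a spectrahedron of order $4s-1$ with at least $2^{s^2-1}$ vertices. Hence the upper bound $2^{O(n^2)}$ on the number of vertices in [4] has the right order in the exponent.

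## 5. The Correlation Case

### 5.1. Arbitrary Data

With only $n$ constraints available, squaring is too slow. We instead multiply the number of oscillations by $r-1$ with every two additional rows, reusing the same $r$ rows each time. We first do this for a prescribed diagonal whose entries have very different sizes.

Fix distinct $\lambda_1,\dots,\lambda_r\in(0,1)$ and let $\Lambda=\operatorname{Diag}(\lambda_i)$. On the open set $\mathcal O=\{h\in\mathbb R^r:\|\Lambda^{-1}h\|>1\}$ define the continuous map

$$T(h)=(\Lambda+\sigma I)^{-1}h,\qquad\text{where $\sigma>0$ is determined by }\|T(h)\|=1 .$$

This is the familiar equation for projection onto an ellipsoid; see [3]. Regard $\mathbb R^r$ as a subspace of $\mathbb R^p$ and extend $\Lambda$ by zero. On the unit sphere of $\mathbb R^p$, the function

$$x^T\Lambda x-2\langle h,x\rangle \tag{5.1}$$

differs by a constant from $(x-T(h))^T(\Lambda+\sigma I)(x-T(h))$. Hence $T(h)$ is its unique minimizer there.

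By a *circuit* we mean a recursion

$$x_i=e_i\quad(i\le r),\qquad x_j=T\Big(\sum_{i<j}\gamma_{ji}(t)x_i\Big)\quad(r<j\le p),$$

whose coefficients are affine in $t$. Call $t$ *admissible* if all arguments of $T$ lie in $\mathcal O$. Put $\gamma_{ji}=0$ for $j\le r$, and write $K_b=\{W\in\mathbb S^p:W\succeq0,\ W_{ii}=b_i\text{ for all }i\}$.

**Proposition 5.1.** *Given a circuit, let $b_i=\lambda_i$ for $i\le r$ and $b_{r+j}=\delta^j$ for $j\ge1$. Let $D_t\in\mathbb S^p$ have zero diagonal and entries $\sqrt{b_j/b_i}\,\gamma_{ji}(t)$ for $i<j$. For admissible $t$, the matrix $W=P_{K_b}(D_t)$ satisfies*

$$W_{ij}/\sqrt{b_ib_j}\ \to\ \langle x_i,x_j\rangle\qquad(\delta\to0).$$

**Proof.** Write $W_{ij}=\sqrt{b_ib_j}\langle z_i,z_j\rangle$ with unit vectors $z_i\in\mathbb R^p$. These vectors minimize

$$\sum_jb_jf_j,\qquad f_j=\sum_{i<j}\big(b_i\langle z_i,z_j\rangle^2-2\gamma_{ji}\langle z_i,z_j\rangle\big).$$

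The $f_j$ are bounded uniformly in $\delta\in(0,1)$. Consider any sequence $\delta\to0$ along which $z_j\to\bar z_j$ for all $j$.

The terms with $j>r$ are $O(\delta)$. Comparison with an orthonormal system shows that $\bar z_1,\dots,\bar z_r$ are orthonormal. After an orthogonal transformation they equal $e_1,\dots,e_r$.

For $j>r$, replace $z_j$ by another unit vector. This leaves $f_1,\dots,f_{j-1}$ unchanged and alters $\sum_{i>j}b_if_i$ by $O(\delta b_j)$. Dividing by $b_j$ and passing to the limit, we see that $\bar z_j$ minimizes (5.1) with $h=\sum_{i<j}\gamma_{ji}\bar z_i$. By induction, $\bar z_j=x_j$. □

**Proposition 5.2.** *Let $r\ge3$, $L\ge1$, and $p=r+2L$. There exist $b\in(0,1)^p$, $d\in\mathbb R^p$, an affine family $D_t$, and $(r-1)^L$ disjoint intervals on each of which $d^TP_{K_b}(D_t)d-1$ takes both signs.*

**Proof.** *Step 1: an oscillating map.* By partial fractions, choose $w$ with $\sum|w_i|=1$ such that

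$$\sum_{i=1}^r\frac{w_i}{\lambda_i+\sigma}\quad\text{is a nonzero multiple of}\quad\frac{(\sigma-1)\cdots(\sigma-r+1)}{\prod_i(\lambda_i+\sigma)} .$$

Let $a$ and $a'$ be the unit vectors with entries $\sqrt{|w_i|}$ and $\operatorname{sign}(w_i)\sqrt{|w_i|}$. The function $u(\sigma)=\|(\Lambda+\sigma I)^{-1}a\|^{-1}$ is strictly increasing, and it is unchanged when $a$ is replaced by $a'$. For $u=u(\sigma)$ with $\sigma>0$, both $ua$ and $ua'$ lie in $\mathcal O$, and

$$\psi(u):=\langle a',T(ua)\rangle=\langle a,T(ua')\rangle=u\sum_i\frac{w_i}{\lambda_i+\sigma}.$$

Thus $\psi$ alternates in sign at the $r$ points $u(\frac12),u(\frac32),\dots,u(r-\frac12)$. Let $J=[\alpha,\beta]\subset(0,\infty)$ be the interval they span. Choose $M$ so that $\phi=M\psi$ exceeds $\beta$ in absolute value at each of them.

If a continuous image of a compact interval covers a second compact interval, then some compact subinterval is mapped exactly onto the second. Hence $J$ contains $r-1$ disjoint intervals that $\phi$ maps onto $J$. Applying the same fact to the iterates, we obtain $(r-1)^L$ disjoint intervals that $\phi,\dots,\phi^{L-1}$ map into $J$ and $\phi^L$ maps onto $J$. In each, select a point with $\phi^L=\alpha$ and a point with $\phi^L=\beta$. Let $\mathcal T$ be the finite set of selected points.

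*Step 2: a circuit that iterates $\phi$.* Put $a^l=a$ for even $l$ and $a^l=a'$ for odd $l$. For large $\nu$, set $h_0=ta$ and, for $l=1,\dots,L$,

$$y_l=T(h_{l-1}),\qquad y_l'=T(\nu^2a^l+\nu y_l),\qquad h_l=M\big(y_l+\nu(a^l-y_l')\big).$$

The vectors $e_1,\dots,e_r,y_1,y_1',\dots,y_L,y_L'$ form a circuit of length $p$.

The vector $T(h)$ is the normalization of $h-\Lambda T(h)$, and $\|\Lambda T(h)\|\le1$. Consequently,

$$y_l'=a^l+\nu^{-1}\big(y_l-\langle a^l,y_l\rangle a^l\big)+O(\nu^{-2}),\qquad h_l=M\langle a^l,y_l\rangle a^l+O(\nu^{-1}).$$

By induction, each $t\in\mathcal T$ is admissible for large $\nu$, and $h_l\to\phi^l(t)a^l$. Fix $\nu$ so that $\|h_L\|^2-\alpha\beta$ has opposite signs at the two selected points of each interval.

We have $h_L=\sum_i\kappa_ix_i$ with coefficients independent of $t$. Put $d_i=\kappa_i/\sqrt{\alpha\beta b_i}$. Proposition 5.1 gives $d^TP_{K_b}(D_t)d\to\|h_L\|^2/(\alpha\beta)$ on $\mathcal T$, so every sufficiently small $\delta$ will do. □

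To restore the unit diagonal, we use the description of faces of $\mathcal E_n$ by their kernels; see Laurent and Poljak [8]. A block of interchangeable rows then converts sign changes into rank changes.

**Theorem 5.3.** *Let $r\ge3$, $L\ge1$, $p=r+2L$, and $n\ge4p+5$. For $K=\mathcal E_n$, there are $C,C'\in\mathbb S^n$ for which the rank swings $(r-1)^L$ times between $2p+2$ and $n-2p-2$.*

**Proof.** Take $b,d,D_t$ from Proposition 5.2, together with the finite set $\mathcal T$ of points that exhibit the signs. Let $k=n-2p-1$. Let $\Pi$ be the orthogonal projector onto the space $\mathcal D$ of vectors supported on the last $k$ coordinates and having zero sum. Define the closed convex set

$$\widetilde K=\{X=X^\circ+\xi\Pi:\ X^\circ\succeq0,\ X^\circ\Pi=0,\ \xi\in\mathbb R,\ X_{ii}=1\text{ for all }i\}.$$

Here $\xi=\langle\Pi,X\rangle/(k-1)$ is linear in $X$. For $\tau\in[0,1)$, with square roots taken entrywise, put

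$$f=\begin{pmatrix}1\\ \sqrt{1-b}\\ \sqrt{1-b}\\ \sqrt{1-\tau^2}\,\mathbf 1_k\end{pmatrix},\qquad B=\begin{pmatrix}0\\ I_p\\ -I_p\\ \tau\mathbf 1_kd^T\end{pmatrix},$$

$$\Phi_\tau(W)=ff^T+BWB^T+\frac{k\tau^2}{k-1}(1-d^TWd)\,\Pi . \tag{5.2}$$

The columns of $[f,B]$ are orthogonal to $\mathcal D$. Let $S$ be the projector onto the orthogonal complement of $\mathcal D+\operatorname{range}[f,B]$. Then $\langle S,X\rangle\ge0$ on $\widetilde K$, with equality exactly when

$$X^\circ=[f,B]\begin{pmatrix}\omega&z^T\\ z&W\end{pmatrix}[f,B]^T$$

for a positive semidefinite middle factor.

The first diagonal entry forces $\omega=1$. The next $2p$ give

$$1-b_i\pm2\sqrt{1-b_i}\,z_i+W_{ii}=1,$$

so $z=0$ and $W\in K_b$. The last $k$ determine $\xi$ as in (5.2). Hence the set $F$ of Lemma 2.2(a) is $\Phi_\tau(K_b)$.

We have $\|\Phi_0(W)-\Phi_0(D_t)\|=2\|W-D_t\|$, and $\Phi_\tau\to\Phi_0$ uniformly on the compact set $K_b$. Thus $P_F(\Phi_0(D_t))=\Phi_\tau(W^\tau_t)$, where $W_t^\tau\to P_{K_b}(D_t)$ as $\tau\to0$. For small $\tau>0$ and $t\in\mathcal T$, the value of $\xi$ at this projection therefore has the sign of $1-d^TP_{K_b}(D_t)d$.

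Fix such a $\tau$ and set

$$C_t=\Phi_0(D_t)-\mu S .$$

By Lemma 2.2(a), the same signs occur at $P_{\widetilde K}(C_t)$ when $\mu$ is large.

The matrix $C_t$ is invariant under permutations of the last $k$ indices. By uniqueness, so is $P_{\mathcal E_n}(C_t)$. This projection therefore belongs to $\widetilde K\cap\{\xi\ge0\}\subset\mathcal E_n$ and is also the projection onto that set.

By Lemma 2.2(b), each of the $(r-1)^L$ intervals contains a point where $\xi>0$ and a point where $\xi=0$. At the first the rank is at least $k-1=n-2p-2$. At the second it is at most $n-(k-1)=2p+2$. □

Taking $r=\lceil n/\log n\rceil$ and $L=\lfloor(n-4r-5)/8\rfloor$ gives $N\ge n^{(1/8-o(1))n}$. Taking instead the largest $L$ with $2p+2\le\theta n$ gives $n^{(\theta/4-o(1))n}$ swings between $\theta n$ and $(1-\theta)n$.

### 5.2. Data Near a Correlation Matrix

The test data in [14] are small perturbations of a correlation matrix, whereas $\mu$ above is large. Small perturbations can still produce exponentially many changes. The proof composes tent maps, as Telgarsky [15] does for neural networks.

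**Theorem 5.4.** *Let $L\ge1$, $n\ge16L$, and $K=\mathcal E_n$. There is a correlation matrix every neighborhood of which contains $C$ and $C'$ with $N\ge2^{L-1}$.*

**Proof.** *Step 1: a recursion with nonpositive weights.* For $t\in[-1,1]$ define $\omega_1,\dots,\omega_{2L}$ by

$$\omega_1=2+t,\qquad \omega_{2l}=2-(\omega_{2l-1})_+,\qquad \omega_{2l+1}=7-2(\omega_{2l-1})_+-4(\omega_{2l})_+ .$$

Write this as $\omega_j=\beta_j(t)-\sum_{i<j}\gamma_{ji}(\omega_i)_+$. Here $\beta_j>0$, $\gamma_{ji}\ge0$, and exactly $3L-2$ of the $\gamma_{ji}$ are nonzero.

By induction, $\omega_{2l-1}=2+t_l$ and $\omega_{2l}=-t_l$, where $t_1=t$ and $t_{l+1}=1-2|t_l|$. The function $t_L$ has $2^{L-1}$ linear pieces. In the interior of each, $t_L$ changes sign while $t_1,\dots,t_{L-1}$ do not vanish. Select two points in each piece at which all $\omega_j$ are nonzero and the numbers of positive $\omega_j$ differ. All limits below concern these finitely many points.

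*Step 2: a quadratic program.* Let $q=2L+2(3L-2)=8L-4$. We construct $g_1,\dots,g_{2L}\in\mathbb R^q$. Assign two coordinates to each pair $i<j$ with $\gamma_{ji}>0$. On these coordinates put $g_i=(\alpha,\alpha)$ and $g_j=(\alpha,-\alpha)$, where $\alpha^4=\delta^{j-i}\gamma_{ji}$, and let the other vectors vanish. Give each vector one further coordinate of its own to make its norm one, which is possible for small $\delta$.

The matrix $G=[g_1,\dots,g_{2L}]$ has orthonormal columns. The matrix $H$ with entries $H_{ij}=\sum_cG_{ci}^2G_{cj}^2$ is positive semidefinite and entrywise nonnegative. It satisfies $H_{ij}=2\delta^{j-i}\gamma_{ji}$ for $i<j$, and $H_{jj}\to1$ as $\delta\to0$.

Put $d_j=2\delta^j\beta_j(t)$. Let $x$ minimize $\frac12x^T(I+H)x-d^Tx$ over $x\ge0$, and put $z=d-Hx$. Then $x=z_+$, so $0\le x_j\le d_j$, and

$$\delta^{-j}\big(z_j+H_{jj}(z_j)_+\big)=2\Big(\beta_j-\sum_{i<j}\gamma_{ji}\delta^{-i}x_i\Big)+O(\delta^2).$$

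By induction, the right side tends to $2\omega_j$ and $\delta^{-j}x_j\to(\omega_j)_+$. Fix $\delta$ so small that every $z_j$ has the sign of $\omega_j$.

*Step 3: a semidefinite program.* Let $\operatorname{dg}W$ denote the diagonal part of $W$, and put

$$D_t=G\operatorname{Diag}(d)G^T-\mu(I-GG^T).$$

Let $W_t$ minimize $\|W-D_t\|^2+\|\operatorname{dg}W\|^2$ over $W\succeq0$. Its optimality condition is $W_t=(D_t-\operatorname{dg}W_t)_+$.

The matrix $\overline W=G\operatorname{Diag}(x)G^T$ has equal diagonal entries on the two coordinates of each pair. Therefore

$$G^T(D_t-\operatorname{dg}\overline W)G=\operatorname{Diag}(z).$$

Together with $x=z_+$, this shows that $\overline W$ is optimal on the face $\{G\Xi G^T:\Xi\succeq0\}$. By Lemma 2.2(a), $W_t\to\overline W$ as $\mu\to\infty$.

With respect to the columns of $G$ and their orthogonal complement, $D_t-\operatorname{dg}W_t$ thus has the form

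$$\begin{pmatrix}\operatorname{Diag}(z)+o(1)&O(1)\\O(1)&-\mu I+O(1)\end{pmatrix}.$$

The Schur complement of the lower block tends to the nonsingular matrix $\operatorname{Diag}(z)$. For large $\mu$, the rank of $W_t$ is therefore the number of positive $\omega_j$. Fix such a $\mu$.

*Step 4: a correlation problem.* Put

$$\Psi(U,W)=\frac12\begin{pmatrix}U+W&U-W\\U-W&U+W\end{pmatrix},\qquad C_t=\Psi(2I,\tau D_t).$$

The matrix $\Psi(U,W)$ is orthogonally similar to $U\oplus W$. By invariance under exchange of the two blocks, $P_{\mathcal E_{2q}}(C_t)=\Psi(U,W)$ with $U,W\succeq0$ and $\operatorname{dg}(U+W)=2I$. For every such pair,

$$\|\Psi(U,W)-C_t\|^2=\|U-2I\|^2+\|W-\tau D_t\|^2\ \ge\ \|\operatorname{dg}W\|^2+\|W-\tau D_t\|^2 .$$

The right side is minimized by $W=\tau W_t$. Equality holds for $U=2I-\tau\operatorname{dg}W_t$, which is positive definite for small $\tau>0$. The projection then has rank $q+\operatorname{rank}W_t$, which changes at least $2^{L-1}$ times.

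As $\tau\to0$, the data tend to the correlation matrix $\Psi(2I,0)$. A direct sum with an identity matrix raises the order from $2q=16L-8$ to $n$. □

## 6. Concluding Remarks

Requiring a unit diagonal in (1.1) raises the worst-case number of rank changes from $\Theta(n)$ to $n^{\Theta(n)}$, and general equality constraints raise it to $2^{\Theta(n^2)}$. A continuation method that stops at every change of rank can therefore need superexponentially many steps. These are worst-case statements, and they do not bound the cost of solving the problem for one value of $\varepsilon$.

We have not determined the constants in the exponents, or the order of growth when the number of constraints lies well between $n$ and $n^2$. For data near a correlation matrix, our bounds are $2^{\Omega(n)}$ and $n^{O(n)}$, and we do not know which is closer to the truth.
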